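\documentclass[aps,prx,nofootinbib,amsmath,amssymb,twocolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Unlearnable phases of matter beyond local queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a broad class of mixed-state phases stays hard to learn when the learner may query global observables. Let $p$ be a distribution on $n$ spins that is locally indistinguishable (LI), on any $k$ spins, from a globally distinct partner $q$. Suppose that $q$ is in the trivial phase, or that $q$ is a local Gibbs state at any temperature and $k=\Omega(n)$. We prove that learning the phase of $p$ requires $e^{\Omega(k)}$ \emph{arbitrary} statistical queries. Below this budget, the optimal loss equals $\KL(p\|q)$ up to an exponentially small error. For Gibbs states conditioned on a global parity, this gives a plateau at $\log2$. The same plateau holds for adaptive single-copy quantum measurements and, when $p/q$ is bounded, for streaming learners with $o(k^2)$ bits of memory. The condition $k=\Omega(n)$ is sharp: for every $k=o(n)$ there are LI loop ensembles that can be learned with $O(n)$ queries after any constant-depth locally reversible circuit.
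\end{abstract}

\maketitle

\emph{Introduction.--} Does the difficulty of learning a distribution depend on its phase of matter? Kumar, Zou, Negari, Melko and Hsieh~\cite{kumar} approached this question through locally indistinguishable (LI) states. They proved that statistical queries (SQ) involving few spins cannot separate such states. They concluded that topological order and strong-to-weak spontaneous symmetry breaking (SWSSB)~\cite{lessa} are hard to learn with such queries. Hu \emph{et al.}~\cite{hu} then showed that the trivial phase is efficiently learnable. They asked for general criteria for hardness, and whether topological phases can be learned as well.

The restriction to few-spin queries is a strong one. The gradient of a deep network depends on every spin, and one global query suffices to read a known symmetry charge. For arbitrary queries, Ref.~\cite{kumar} proves hardness at two fixed points: the parity distribution and the loop ensemble with a rigid constraint. Both proofs use the exact orthogonality of parity functions.

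In this work, we remove the restriction on the queries. We show that any state with a trivial LI partner lies in a phase that is exponentially hard for arbitrary SQ learners. The same holds for a local Gibbs partner, including ordered and critical ones, if LI extends to a constant fraction of the spins. We determine the optimal loss and prove the same bound in two models with direct access to samples. We also show that the locality restriction cannot be removed for all LI states, because some LI topological phases become learnable once global queries are allowed.

Technically, we use the conditional independence of the partner to construct local encodings labeled by a secret key. Every key sends the partner to the same state, so the local statistics do not reveal the key. Meanwhile, the encoded difference between the two LI states is almost invisible to any test chosen without the key.

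Several earlier ideas enter the proofs. Hiding a constraint by a secret local relabeling generalizes the doubling trick used in Ref.~\cite{kumar}, and conditional resampling that creates a symmetry is reminiscent of knockoffs~\cite{knock}. The passage from a variance bound to an SQ bound is standard~\cite{kearns,fgrvx}. Moment matching is a known source of SQ hardness when the reference is a product measure~\cite{fpv,dks}; here the reference may be interacting and the encoding must preserve the phase. Our sample bounds adapt the methods of Refs.~\cite{cchl,raz}. Refs.~\cite{feng,schuster} study the different task of recognizing a phase, and Refs.~\cite{shoshani,abbe} study supervised learning of a fixed parity by particular networks.

\emph{Learning setup.--} We consider $n$ spins with bounded alphabets on a cubic lattice of fixed dimension $d$. Logarithms are natural. We call $p$ and $q$ \emph{$k$-LI} if
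\begin{equation}
\|p_S-q_S\|_1\le e^{-k}\quad\text{whenever }|S|\le k .
\end{equation}
Throughout, $k\le n$ and $k/\log n\to\infty$. The LI condition of Ref.~\cite{kumar} implies this one with $k$ a power of $n$. We write $\Gamma=\|p-q\|_1$ and $H=\max p/q$.

A circuit consists of layers of channel gates with disjoint supports, and gates may change the local alphabets. It is \emph{bounded} if its depth and gate diameters are $O(1)$. It is \emph{locally reversible} on $p$ if each gate $e$ has a gate $\tilde e$ on the same support such that $\tilde ee$ fixes the state entering that layer. The output is then in the same phase as $p$~\cite{sang}. We use exact reversibility throughout.

The target is $p_g=\N_g(p)$, where $\N_g$ is such a circuit and $g$ is a random key. The learner knows everything except $g$, and outputs a state $r$. Some such uncertainty is unavoidable, since one arbitrary query separates two known states. We consider three learners, all with unlimited computation.

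(i) An \emph{SQ learner} makes up to $e^{k/8}$ adaptive queries. Each is an arbitrary function $\phi$ with $|\phi|\le1$, and returns $\E_{p_g}\phi$ with tolerance $\tau\ge e^{-k/8}$. The error may be adversarial, uniform on $[-\tau,\tau]$, or Gaussian with standard deviation $\tau$.

(ii) A \emph{single-copy learner} measures up to $e^{k/8}$ copies one at a time, using arbitrary adaptive measurements and unlimited classical memory. In this model only, $\N_g$ ends with a layer of local unitaries.

(iii) A \emph{streaming learner} makes one pass over up to $e^{k/100}$ samples, retaining at most $k^2/(600\log 2H)$ bits after each. In this model we assume $\log2H\le k/16$.

\emph{Learning hardness without locality.--} We consider two kinds of partner, and in both we assume that $p$ is supported within the support of $q$.

(T) \emph{Trivial partner, any $k$.} The state $q$ is prepared from a fixed configuration by a bounded, locally reversible circuit. Its alphabets are bounded and its nonzero transition probabilities are $\Omega(1)$.

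(G) \emph{Gibbs partner, $k=\Omega(n)$.} Here $q\propto\prod_i\psi_i$, where $\psi_i$ depends on spins within bounded distance of site $i$ and takes values in $\{0\}\cup[e^{-\beta},1]$, with $\beta=O(1)$. Hard constraints are allowed, and no decay of correlations is assumed.

Our main result (Theorem~\ref{thm:main}) gives, in either case, bounded circuits $\N_g$ for which each learner above suffers
\begin{equation}\label{eq:plateau}
\KL(p_g\|r)\ \ge\ \KL(p\|q)-e^{-k/9}
\end{equation}
with probability $1-e^{-\Omega(k)}$. The encoded partner attains the loss $\KL(p\|q)$, so Eq.~\eqref{eq:plateau} is optimal up to its last term. The encoding uses $O(1+\log(n/k))$ bits per site. For $k=\Omega(n)$ the order of the query exponent is also optimal, since $e^{O(n)}$ exponentially precise queries allow full tomography.

A version also holds for partners that are only approximately Markov.

(M) \emph{Finite Markov length, $k=\Omega(n)$.} For every box $A$, surrounding shell $B$ of width $t$, and remainder $C$, the conditional mutual information (CMI) obeys $I_q(A:C|B)\le\mathrm{poly}(n)e^{-t/\xi}$ with $\xi=O(1)$~\cite{markov}.

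In this case, one layer of gates of diameter $O(\log n)$ forces $e^{\Omega(n)}$ arbitrary queries at inverse polynomial tolerance (Theorem~\ref{thm:markov}).

\emph{The plateau is a long-range CMI.--} In case (G), tile the lattice by large boxes of constant size. Let $z_b$ be the interior of box $b$, let $w_b$ be its boundary layer, and let $w$ be the union of these layers. We show in Appendix~\ref{app:cmi} that
\begin{equation}\label{eq:cmi}
\KL(p\|q)=\sum_b I_p(z_b:w\,z_{<b}\,|\,w_b)+O(e^{-k/2}).
\end{equation}
Thus the unlearnable information equals both the divergence from the Gibbs partner and the total CMI across the boundary layers. This makes quantitative the proposal of Ref.~\cite{kumar} that these two quantities measure hardness.

\emph{Unlearnable phases.--} Take any finite-temperature local Gibbs state $q$ of Ising spins, and condition it on $\prod_ix_i=1$. The resulting SWSSB state satisfies (G), with $H\le3$ and $\KL(p\|q)\to\log2$ (Appendix~\ref{app:cmi}). It is therefore exponentially hard in all three models. This includes the ordered Ising model, whose long-range correlations cannot be produced from the parity distribution by a shallow circuit. Case (T) includes every $k$-wise uniform distribution, however small its entropy. One example is the ensemble with a parity constraint on each row of the lattice.

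The key can be eliminated for networks that have no built-in preference among the symbols at a site. For these networks, noisy gradient descent stops at the plateau on one fixed state of the phase (Corollary~\ref{cor:nn}). No assumption on the training trajectory is needed.

\emph{Easiness of learning loop phases.--} The requirement $k=\Omega(n)$ in (G) cannot be weakened. Place loop ensembles on separated annuli of width $R$, each carrying one logical bit, and fix the total parity of these bits. This state is LI from a zero-temperature Gibbs state on $\Theta(n/R)$ spins, so it is hard in the local model of Ref.~\cite{kumar}.

Nevertheless, if $R\to\infty$ at any rate, its image under an unknown bounded, locally reversible circuit can be learned with polynomially many queries (Theorem~\ref{thm:easy}). Local queries determine the circuit well enough to construct dressed logical operators, and one round of global queries measures them.

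\emph{Discussions.--} Local queries fail on all LI states alike. Global queries separate two mechanisms. Information carried by the CMI in Eq.~\eqref{eq:cmi} stays hidden, while the logical bits of our loop ensembles can be located from local data.

Our encodings hide how a symmetry acts, so their gates do not commute with a fixed representation of it. We also do not prove that the weight-sharing networks simulated in Ref.~\cite{kumar} fail on unencoded data. The learner for loop phases is efficient in queries; we do not bound its running time or treat approximately reversible circuits. Extending the lower bound to noncommuting quantum Gibbs partners remains open.

\onecolumngrid
\appendix

\section{Hiding locally indistinguishable states}

In this section we construct the encoding and prove the estimate behind all of the lower bounds. Distributions are identified with diagonal density matrices.

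\subsection{The encoding}

A \emph{cell structure} splits a configuration as $(w,z_1,\dots,z_m)$. The variable $w$ lives on a set $W$ of \emph{walls}, and $z_b\in\Sigma_b$ is the $b$th \emph{cell}. The structure comes with a reference distribution
\begin{equation}
q^\circ(w,z)=q^\circ(w)\prod_{b=1}^m\pi_b(z_b|w),
\end{equation}
where each $\pi_b(\cdot|w)$ is defined for all $w$ and its nonzero values are at least $\mu$. A signed measure $\Delta$ is \emph{$V$-admissible} if it vanishes wherever some $\pi_b(z_b|w)$ does, and its marginal on the walls and any set $T$ of cells obeys
\begin{equation}\label{eq:adm}
\|\Delta_{WT}\|_1\le2e^{2V|T|-k}.
\end{equation}
We set
\begin{equation}\label{eq:param}
D=\Big\lceil\max\Big\{2,\Big(\frac{2me^{2V}}{\mu k}\Big)^2\Big\}\Big\rceil,\qquad \lambda=\frac1{\mu^2D},\qquad\kappa=2e^{-k/2}.
\end{equation}

Fix a cell and a value of $w$, and drop them from the notation. Divide $[0,D)$ into consecutive half-open intervals of lengths $D\pi(z)$. For $u$ uniform in $[0,1)$, count the points of $\mathbb Z+u$ in each interval. The vector of counts takes at most $|\Sigma|$ values and has mean $D\pi$. Each count is within one of its mean. Hence
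\begin{equation}
\pi=\sum_{j=1}^{|\Sigma|}\alpha_j\pi^{(j)},\qquad D\pi^{(j)}(z)\in\mathbb Z,\qquad|\pi^{(j)}(z)-\pi(z)|\le1/D,
\end{equation}
for probability vectors $\alpha$ and $\pi^{(j)}$. Choose maps $f_j:[D]\to\Sigma$ with $|f_j^{-1}(z)|=D\pi^{(j)}(z)$, and put $\nu(j,v)=\alpha_j/D$.

The gate on this cell replaces $z$ by a pair $(j,v)$, drawn from $\nu$ conditioned on $f_j(v)=z$. If $\pi(z)=0$, the output is arbitrary. The gate then applies a key to the register $v$. The key is a uniform permutation of $[D]$ in models (i) and (iii), and a Haar-random unitary in model (ii). Keys of different cells are independent and do not depend on $w$. We call the resulting layer $\N_g$.

Undoing the key and applying $f_j$ recovers every $z$ with $\pi(z)>0$. The gate maps $\pi$ to $\nu$, and $\nu$ is invariant under every key. Therefore
\begin{equation}
\sigma:=\N_g(q^\circ)=\sum_wq^\circ(w)\,|w\rangle\langle w|\otimes\nu_w,\qquad\nu_w=\bigotimes_b\nu_b(\cdot|w),
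\end{equation}
does not depend on $g$.

\begin{lemma}\label{lem:hide}
Let $\Delta$ be $V$-admissible, and let $\|\cdot\|_2$ denote the $L^2$ norm over keys.

(1) For permutation keys and any function $|\phi|\le1$, we have $\|\tr(\phi\,\N_g\Delta)\|_2\le\kappa$.

(2) For unitary keys and any POVM $\{\Pi_o\}$, we have $\sum_o\|\tr(\Pi_o\N_g\Delta)\|_2\le\kappa$. In particular, the bound in (1) holds for any observable with $\|\phi\|\le1$.
\end{lemma}

\begin{proof}
The output of one gate on input $z$ can be written as $\nu(1+X^z)$. Here $X^z$ is block diagonal in $j$, commutes with $\nu$, and has blocks
\begin{equation}
a_jI+\frac{gZ_jg^\dagger}{\pi(z)},\qquad a_j=\frac{\pi^{(j)}(z)}{\pi(z)}-1,\qquad Z_j=\mathrm{diag}_v\big(\mathbf 1[f_j(v)=z]-\pi^{(j)}(z)\big).
\end{equation}
We have $|a_j|\le1/(\mu D)$, $\tr Z_j=0$ and $\tr Z_j^2\le D/4$. For both kinds of key, $\E_g\,gZ_jg^\dagger=0$. Expanding the product over cells and summing over the cells outside $T$ gives
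\begin{equation}\label{eq:expand}
\N_g\Delta=\sum_{T\subseteq[m]}\ \sum_{w,z_T}\Delta_{WT}(w,z_T)\,|w\rangle\langle w|\otimes\nu_wX_T,\qquad X_T=\prod_{b\in T}X_b^{z_b}.
\end{equation}

To prove (1), consider first one cell. Put $s=\tr Z_j^2/D\le1/4$. The diagonal entries of $gZ_jg^\dagger$ have variance $s$ and pairwise covariance $-s/(D-1)$. Thus any real $\varphi\in L^2(\nu)$ satisfies
\begin{equation}
\E_g\Big(\frac1D\sum_v\varphi(j,v)(gZ_jg^\dagger)_{vv}\Big)^2\le\frac1{4(D-1)}\cdot\frac1D\sum_v\varphi(j,v)^2 .
\end{equation}
The cross term with $a_j$ has mean zero. Jensen's inequality in $j$ then gives
\begin{equation}\label{eq:onecell}
\E_g\langle\varphi,X^z\rangle_\nu^2\le\frac1{\mu^2}\Big(\frac1{D^2}+\frac1{4(D-1)}\Big)\langle\varphi,\varphi\rangle_\nu\le\lambda\langle\varphi,\varphi\rangle_\nu .
\end{equation}
In other words, the operator $\E_g|X^z\rangle\langle X^z|$ on $L^2(\nu)$ has norm at most $\lambda$. Since the keys are independent, $\E_g|X_T\rangle\langle X_T|$ is a tensor product of $|T|$ such operators and projectors onto constants. Hence $\|\langle\phi(w,\cdot),X_T\rangle_{\nu_w}\|_2\le\lambda^{|T|/2}$. The triangle inequality in Eq.~\eqref{eq:expand} yields
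\begin{equation}\label{eq:sum}
\|\tr(\phi\,\N_g\Delta)\|_2\le\sum_T\lambda^{|T|/2}\|\Delta_{WT}\|_1\le2e^{-k}\big(1+e^{2V}\sqrt\lambda\big)^m\le\kappa,
\end{equation}
because $e^{2V}\sqrt\lambda\le k/(2m)$.

To prove (2), let $\mathsf F$ be the swap on $\mathbb C^D\otimes\mathbb C^D$. By the second-moment formula for Haar unitaries, the $(j,j')$ block of $\E_gX^z\otimes X^z$ is
\begin{equation}
a_ja_{j'}I+\frac{\tr(Z_jZ_{j'})}{\pi(z)^2}\,\frac{\mathsf F-I/D}{D^2-1}.
\end{equation}
Its norm is at most $\mu^{-2}[D^{-2}+1/(4(D-1))]\le\lambda$. Therefore every fixed density matrix $\omega$ obeys
\begin{equation}
\E_g(\tr\omega X_T)^2=\tr\big[(\omega\otimes\omega)\,\E_g(X_T\otimes X_T)\big]\le\lambda^{|T|}.
\end{equation}
Let $\Pi_{o,w}=\langle w|\Pi_o|w\rangle$ and take $\omega\propto\nu_w^{1/2}\Pi_{o,w}\nu_w^{1/2}$. As $X_T$ commutes with $\nu_w$, we obtain
$\|\tr(\Pi_{o,w}\nu_wX_T)\|_2\le\lambda^{|T|/2}\tr(\Pi_{o,w}\nu_w)$.
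The last factor sums to one over $o$, so the sum in Eq.~\eqref{eq:sum} applies again. For an observable, use the POVM $(1\pm\phi)/2$.
\end{proof}

\subsection{Cell structures for the three kinds of partner}

\begin{lemma}\label{lem:cells}
Let $p$ and $q$ be $k$-LI.

(a) In case (G), there is a cell structure with $q^\circ=q$ and $V,\mu^{-1}=O(1)$ for which $p-q$ is $V$-admissible. The gates of $\N_g$ act on disjoint boxes of bounded size.

(b) In case (T), there is a bounded circuit $\mathcal R$ with bounded alphabets, locally reversible on $p$ and $q$ with the same reverse gates, such that $\mathcal Rq$ is a product of $O(n)$ on-site cells. Moreover, $\mathcal R(p-q)$ is $V$-admissible with no walls and $V,\mu^{-1}=O(1)$.

(c) In case (M), for every $\eta=1/\mathrm{poly}(n)$ there is a cell structure with $\|q-q^\circ\|_1\le\eta$ for which $p-q$ is $V$-admissible. All $\pi_b$ have full support, and $V,\log\mu^{-1}=O(\log^dn)$. The gates act on disjoint boxes of side $\Theta(\log n)$.
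\end{lemma}

\begin{proof}
To verify Eq.~\eqref{eq:adm}, it suffices that the marginal on the walls and $T$ be the image, under a channel, of a marginal on at most $k/2+V|T|$ original sites. Indeed, if $2V|T|\le k$, then LI bounds the left side by $e^{-k}$. Otherwise the right side is at least $2$.

(a) Let $t$ be a constant larger than the diameter of every factor $\psi_i$. Tile the lattice by boxes with sides between $R$ and $2R$. Let $w_b$ be the outer layer of width $t$ of box $b$, and let $z_b$ be the rest of the box. Then $|W|\le2dtn/R\le k/2$ for a large constant $R$, and we take $V=(2R)^d$. Every factor meeting $z_b$ lies inside box $b$. The cells are therefore independent given $w$, and $\pi_b$ is the normalized product of the factors meeting $z_b$. (If this product vanishes identically, take $\pi_b$ uniform.) It depends only on $w_b$, and its nonzero values are $\Omega(1)$. The support condition holds because $p$ is supported within the support of $q$.

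(b) Represent each gate $e$ preparing $q$ by a random function $\omega$, its \emph{seed}, with law $\pi(\omega)=\prod_ae(\omega(a)|a)$. The gate maps its input $a$ to $a'=\omega(a)$. The nonzero values of $\pi$ are $\Omega(1)$. Apply the gates one at a time; a gate remains reversible after other gates of its layer have acted, since the supports are disjoint.

Let $c$ be the configuration outside the gate. Reversibility, data processing and independence of the seed give
\begin{equation}
I(a:c)\le I(a':c)\le I(a\,\omega:c)=I(a:c).
\end{equation}
So $I(a\,\omega:c\,|\,a')=0$. Consider the local gate that replaces $a'$ by a sample of $(a,\omega)$ from its conditional law given $a'$. By the vanishing of this CMI, it maps the state after $e$ to the product of $\pi$ and the state before $e$.

Let $\mathcal R$ apply these gates in reverse order, storing each seed on a site of its gate. Then $\mathcal Rq$ is the product of the seed laws and a fixed configuration. Each new gate is undone by $(a,\omega)\mapsto\omega(a)$ on every input that has positive probability under the current image of $q$. Since channels preserve $p\le Hq$, this gives reversibility on $p$ as well. Take the seeds as cells, and let $V$ bound the number of input sites in the light cone of a seed.

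(c) Use the boxes of (a), with $t=C\log n$ and $R$ a large constant multiple of $t$. By the chain rule,
\begin{equation}
\KL\Big(q\,\Big\|\,q(w)\prod_bq(z_b|w_b)\Big)=\sum_bI_q(z_b:w\,z_{<b}|w_b)\le\mathrm{poly}(n)e^{-t/\xi},
\end{equation}
where undefined conditionals are chosen arbitrarily. For large $C$, Pinsker's inequality bounds the $\ell^1$ distance by $\eta/2$. Define $\pi_b$ by mixing $q(\cdot|w_b)$ with the uniform distribution, giving the latter weight $\eta/(4m)$. This adds at most $\eta/2$ to the distance and gives $\log\mu^{-1}=O(V)$.
\end{proof}

\section{Unlearnability under arbitrary queries and from samples}

\begin{theorem}\label{thm:main}
Let $p$ and $q$ be $k$-LI and satisfy (T) or (G). There are bounded circuits $\N_g$, locally reversible on $p$ and using $O(1+\log(n/k))$ bits per site, with the following properties.

(1) A fixed state $\sigma$ satisfies $\KL(p_g\|\sigma)=\KL(p\|q)$ for every $g$.

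(2) With probability $1-e^{-\Omega(k)}$ over the key and the run, the output $r$ of any learner of type (i), (ii) or (iii) satisfies $\KL(p_g\|r)\ge\KL(p\|q)-e^{-k/9}$. If $\Gamma=\Omega(1)$, it also satisfies $\|p_g-r\|_1\ge\Gamma/3$.
\end{theorem}

We use the encoding supplied by Lemma~\ref{lem:cells}, and include $\mathcal R$ in $\N_g$ in case (T). The number of bits follows from Eq.~\eqref{eq:param}. One channel reverses $\N_g$ on both $p$ and $q$, so data processing in both directions proves (1). We also have $p_g\le H\sigma$, and Lemma~\ref{lem:hide} applies to $p_g-\sigma$.

To prove (2), we first show that a fixed output is good for very few keys. We then show that no learner can locate those keys.

\subsection{A fixed output fails for almost all keys}

\begin{lemma}\label{lem:fixed}
For any fixed $r$, the set $E_r$ of keys that violate a conclusion of (2) has probability $O(e^{-3k/4})$.
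\end{lemma}

\begin{proof}
Let $Y$ be the set of encoded configurations. Put $\epsilon=e^{-k/8}$ and $L=\log(H|Y|/\epsilon)$. The nonzero values of $q$ are at least $e^{-O(n)}$, so $L=O(n\log n)$. Define
\begin{equation}
r'=r+\epsilon I/|Y|,\qquad J=\min\{-\log\sigma,L\},\qquad\psi=-\log r'-J .
\end{equation}
Then $\|\psi\|\le L+1$. Using $p_g\le H\sigma$ and $\log u\le u$,
\begin{equation}
\tr p_g(-\log\sigma-J)\le H\sum_{y:\,\sigma(y)>0}\sigma(y)\max\Big\{0,\log\frac{e^{-L}}{\sigma(y)}\Big\}\le H|Y|e^{-L}=\epsilon .
\end{equation}
Since $r\le r'$ and the logarithm is operator monotone, this gives
\begin{equation}
\KL(p_g\|r)-\KL(p_g\|\sigma)\ge\tr p_g\psi-\epsilon .
\end{equation}
Positivity of relative entropy gives $\tr\sigma\psi\ge\tr\sigma(\log\sigma-\log r')\ge-\log\tr r'\ge-\epsilon$. By Lemma~\ref{lem:hide} and Chebyshev's inequality, $|\tr(p_g-\sigma)\psi|\le\epsilon(L+1)$ outside a set of probability $\kappa^2/\epsilon^2=4e^{-3k/4}$. The total deficit is then at most $\epsilon(L+3)\le e^{-k/9}$ for large $n$.

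For the trace distance we allow, for later use, any reference with $\|q-q^\circ\|_1\le\Gamma/8$. Write $q_g=\N_gq$, so that $\|q_g-q_{g'}\|_1\le\Gamma/4$ for all $g,g'$. Suppose some key $g_0$ has $\|p_{g_0}-r\|_1<\Gamma/3$, and let $\phi$ be the sign of $p_{g_0}-q_{g_0}$. Reversibility gives $\tr\phi(p_{g_0}-q_{g_0})=\Gamma$. Every $g$ with $\|p_g-r\|_1<\Gamma/3$ then has
\begin{equation}\label{eq:tv}
\tr\phi(p_g-q_g)\ge\Gamma-2\Gamma/3-\Gamma/4=\Gamma/12 .
\end{equation}
By Lemma~\ref{lem:hide}, these keys have probability at most $144\kappa^2/\Gamma^2$.
\end{proof}

\subsection{Statistical queries and single-copy measurements}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) for learners (i) and (ii)]
Fix the learner's random coins. Call its run on the target $\sigma$ the \emph{reference run}. The output $r$ of this run is independent of $g$, so Lemma~\ref{lem:fixed} bounds the probability that $g\in E_r$. It remains to compare the true run with the reference run. Let $Q\le e^{k/8}$ be the number of steps.

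An adversarial oracle returns $\tr\phi\sigma$ whenever this is within tolerance. For each query of the reference run, it is not within tolerance with probability at most $\kappa^2/\tau^2$. The two runs thus coincide except with probability $Q\kappa^2/\tau^2$.

For random answers, couple the two runs step by step. The probability that they separate is at most the sum of the one-step total variation distances, averaged over the reference history. That history is independent of $g$, so Lemma~\ref{lem:hide} applies at each step. Shifting uniform or Gaussian noise by $a$ costs at most $|a|/(2\tau)$ in total variation, which gives $Q\kappa/(2\tau)$ in all. For measurements, part (2) of the lemma gives $Q\kappa/2$. Each of these bounds is $e^{-\Omega(k)}$.
\end{proof}

\subsection{Streaming learners}

We follow the truncation and potential method of Raz and of Garg, Raz and Tal~\cite{raz}; see also Ref.~\cite{mem} for a version for testing problems. The input specific to our problem is Lemma~\ref{lem:hide}.

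\begin{proof}[Proof of Theorem~\ref{thm:main}(2) for learner (iii)]
For $y$ in the support of $\sigma$, let $h_y(g)=p_g(y)/\sigma(y)\in[0,H]$. Write $\langle F\rangle=\E_gF(g)$. Lemma~\ref{lem:hide} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dual}
\E_{y\sim\sigma}\big|\langle Fh_y\rangle-\langle F\rangle\big|=\max_{|\phi|\le1}\E_g\big[F(g)\tr\phi(p_g-\sigma)\big]\le\kappa\|F\|_2 .
\end{equation}
Set $K=e^{k/24}$ and $\ell=\lfloor k/(8\log2H)\rfloor-1$. Then $\ell\ge\max\{1,k/(24\log2H)\}$. The learner has at most $K^\ell$ memory states at each time, and it reads $N\le K^{1/4}$ samples. For large $k$,
\begin{equation}\label{eq:small}
2H^{\ell+1}K^6\kappa\le4e^{-k/8}\le1 .
\end{equation}

Fix the learner's coins. We define a stopped run by induction on time. Let $F_v(g)$ be the probability, given $g$, of reaching the memory state $v$ without having stopped. States at different times are distinct, and states with $F_v=0$ are ignored. At $v$ we apply three rules in order.
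\begin{enumerate}
\item Stop if $\|F_v\|_2>K\langle F_v\rangle$. We call such a state \emph{heavy}.
\item Stop if $F_v(g)>K^3\langle F_v\rangle$. Let $F'_v$ be $F_v$ with these values set to zero.
\item Stop if the next sample $y$ has $\langle F'_vh_y\rangle<(1-2/K)\langle F_v\rangle$.
\end{enumerate}
At the final time only the first rule is used.

At a state that is not heavy, rule 2 removes probability at most $\|F_v\|_2^2/(K^3\langle F_v\rangle)\le\langle F_v\rangle/K$. By Eq.~\eqref{eq:dual} and Markov's inequality, the samples that trigger rule 3 have $\sigma$-measure at most $\kappa K^2\le1/K$. They therefore remove probability at most $\langle F_v\rangle/K$. Rules 2 and 3 together stop the run with probability at most $2N/K$.

Each $F_{v'}$ at the next time is a sum of terms $\sigma(y)F'_vh_y$ over the unstopped transitions into $v'$. Each such term has $\|F'_vh_y\|_2\le HK\langle F_v\rangle\le2HK\langle F'_vh_y\rangle$. Hence $\|F_{v'}\|_2\le2HK\langle F_{v'}\rangle$ for every state.

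Fix a heavy state $a$ and let $f=F_a/\langle F_a\rangle$, so that $K<\|f\|_2\le2HK$. Define
\begin{equation}
x_v=\frac{\langle F_vf\rangle}{\langle F_v\rangle},\qquad\Phi_i=\sum_{v\text{ at time }i}\langle F_v\rangle x_v^\ell,\qquad U_v(y)=\frac{\langle F'_vfh_y\rangle}{\langle F_v\rangle}.
\end{equation}
The function $(s,t)\mapsto s^\ell/t^{\ell-1}$ is convex and homogeneous of degree one, hence subadditive. Together with rule 3, this gives
\begin{equation}
\Phi_{i+1}\le(1-2/K)^{-\ell}\sum_{v\text{ at time }i,\text{ not heavy}}\langle F_v\rangle\,\E_{y\sim\sigma}U_v(y)^\ell .
\end{equation}
Rule 2 gives $\|F'_vf\|_2/\langle F_v\rangle\le2HK^4$. By Eq.~\eqref{eq:dual}, $U_v\le x_v+1/K$ outside a set of $\sigma$-measure $2HK^5\kappa$. Also, $U_v\le Hx_v$ always. Using Eq.~\eqref{eq:small},
\begin{equation}
\E_yU_v^\ell\le(x_v+1/K)^\ell+x_v^\ell/K\le(1+1/K)^{\ell+1}(x_v^\ell+1).
\end{equation}
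Thus $\Phi_{i+1}\le e^{6\ell/K}(\Phi_i+1)$. Since $\Phi_0=1$ and $6\ell N\le K$ for large $k$, we get $\Phi_i\le e(N+1)$ at all times.

On the other hand, $x_a=\|f\|_2^2>K^2$, so $\langle F_a\rangle\le e(N+1)K^{-2\ell}$. There are at most $NK^\ell$ heavy states. Rule 1 therefore stops the run with probability $O(K^{-1/2})$.

Finally, let $r_v$ be the output at a final state $v$ that is not heavy. By Cauchy--Schwarz and Lemma~\ref{lem:fixed}, the probability of reaching $v$ unstopped with $g\in E_{r_v}$ is $O(Ke^{-3k/8})\langle F_v\rangle$. Summing over $v$ and adding the stopping probabilities gives $e^{-\Omega(k)}$.
\end{proof}

\subsection{Partners with finite Markov length}

\begin{theorem}\label{thm:markov}
Let $p$ and $q$ be $k$-LI and satisfy (M), with $\Gamma=\Omega(1)$. For each $\tau=1/\mathrm{poly}(n)$ there are one-layer circuits $\N_g$, locally reversible on $p$, with gate diameter $O(\log n)$ and $O(1)$ bits per site, such that the following holds. Any learner making at most $e^{k/2}$ arbitrary queries with adversarial tolerance $\tau$ has $\|p_g-r\|_1\ge\Gamma/3$ with probability $1-e^{-\Omega(n)}$.
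\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cells}(c) with $\eta=\min\{\tau/2,\Gamma/8\}$. Each encoded cell has $O(\log^dn)$ bits, which we spread over its box. Since $\|q_g-\sigma\|_1\le\tau/2$, the answer $\tr\phi\sigma$ is valid unless $|\tr\phi\,\N_g(p-q)|>\tau/2$. By Lemma~\ref{lem:hide}, the true and reference runs coincide except with probability $4e^{k/2}\kappa^2/\tau^2=e^{-\Omega(n)}$. The argument leading to Eq.~\eqref{eq:tv} applies to the reference output.
\end{proof}

\subsection{Noisy gradient descent on a fixed target}

Consider an autoregressive network that treats each encoded cell as a token. Each cell has its own input embedding table and its own softmax output layer, with one row of parameters per symbol. Within each table the rows are initialized i.i.d., independently of all other parameters. The rest of the architecture is arbitrary. Training follows
\begin{equation}
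\theta\leftarrow\theta+\gamma\,\E_{y\sim\text{target}}\big[\nabla_\theta\log r_\theta(y)\big]_G+Z,
\end{equation}
where $[\cdot]_G$ clips each coordinate to $[-G,G]$, and $Z$ has independent centered Gaussian coordinates with standard deviation $s$.

\begin{corollary}\label{cor:nn}
In the setting of Theorem~\ref{thm:main}, let the target be the fixed state $p_{\mathrm{id}}$ given by the identity key. Suppose that the number of parameters, the number of steps and $\gamma G/s$ are all $e^{o(k)}$. Then $\KL(p_{\mathrm{id}}\|r_\theta)\ge\KL(p\|q)-e^{-k/9}$ with probability $1-e^{-\Omega(k)}$.
\end{corollary}

\begin{proof}
We use equivariance, as in Ref.~\cite{sym}. Training is a learner of type (i), with one query per parameter per step and Gaussian error $\tau=s/(\gamma G)$. A key relabels the symbols of each cell, which amounts to permuting the rows of its tables. This permutation preserves the laws of the initialization and the noise, and it commutes with clipping. The law of the final loss is therefore the same for every key, and Theorem~\ref{thm:main} applies to each of them.
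\end{proof}

\section{Long-range CMI and SWSSB states}\label{app:cmi}

We first prove Eq.~\eqref{eq:cmi}. For the boxes of Lemma~\ref{lem:cells}(a), the chain rule gives
\begin{equation}
\KL(p\|q)=\KL(p_W\|q_W)+\sum_b\Big[I_p(z_b:w\,z_{<b}|w_b)+\E_{w_b\sim p}\KL\big(p(\cdot|w_b)\,\|\,\pi_b(\cdot|w_b)\big)\Big].
\end{equation}
The last term in the bracket is at most the divergence between the marginals of $p$ and $q$ on box $b$. For $0\le h\le H$ we have $h\log h-h+1\le(1+\log H)|h-1|$. Hence $\KL(p_S\|q_S)\le(1+\log H)e^{-k}$ whenever $|S|\le k$. Since $\log H=O(n)$, the terms other than the CMIs sum to $O(n^2e^{-k})=O(e^{-k/2})$.

Next let $q$ be a Gibbs state of Ising spins with all $\psi_i\ge e^{-\beta}$. Let $P=\prod_ix_i$ and $p=(1+P)q/(1+\E_qP)$. If $|S|\le n/2$, the complement of $S$ contains $\Omega(n)$ sites, no two of which share a factor. Given all other spins, these are independent, and their means are bounded away from $\pm1$. Thus $|\E_q[P|x_S]|\le e^{-\Omega(n)}$. Since
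\begin{equation}
\frac{p_S(x_S)}{q_S(x_S)}=\frac{1+\E_q[P|x_S]}{1+\E_qP},
\end{equation}
the two states are $k$-LI for some $k=\Omega(n)$. Moreover, $H=2/(1+\E_qP)$, and $\KL(p\|q)=\log H$ is exponentially close to $\log2$.

\section{Learning loop phases with global queries}

Consider the subgraph of the square lattice induced by the vertices $v$ with $R\le\|v\|_\infty<2R$. It contains $R$ disjoint concentric rings. Place $M=\Theta(n/R^2)$ copies of this annulus on a grid of spacing $5R$. Each site of the lattice carries the bits of two edges, and all edges outside the annuli are frozen to zero.

A configuration is \emph{valid} if it respects the frozen edges and has even degree at every vertex. Let $q$ be uniform on valid configurations; it is a Gibbs state of the form in (G). For any configuration, let $s_a$ be the parity of the occupied edges crossing a fixed radial cut of annulus $a$. The valid configurations with given labels $s\in\{0,1\}^M$ form one orbit under plaquette flips. Let $q_s$ be uniform on that orbit, and let $p$ be $q$ conditioned on $\sum_as_a$ being even. Then $\|p-q\|_1=1$.

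A set of fewer than $MR/2$ sites misses the edges of some ring. Flipping that ring changes the total parity and leaves the set unchanged. So $p$ and $q$ have identical marginals on $\Theta(n/R)$ sites. For any $k=o(n)$, we may therefore let $R\to\infty$ slowly enough that they are $k$-LI.

\begin{theorem}\label{thm:easy}
Fix bounds on circuit depth and gate diameter, and let $R$ be sufficiently large in terms of them. Let $\N$ be an unknown circuit within these bounds, locally reversible on $p$, with at most $\ell$ bits per site. There is a learner that makes $2^{O(\ell)}n$ queries to $\N p$, with tolerance $2^{-O(\ell)}\epsilon/n$, and outputs $r$ with $\|r-\N p\|_1\le\epsilon$. Consequently, Theorem~\ref{thm:main} fails if $k=\Omega(n)$ in (G) is replaced by any $k=o(n)$.
\end{theorem}

\begin{proof}
The preservation of the Markov property and the light-cone cancellation used below follow ideas of Ref.~\cite{sang}. Write $u=\N p$.

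\emph{The target is locally Markov.} We claim that every region $A$ of bounded diameter has a bounded shell $B$ with $I_u(A:C|B)=0$, where $C$ is the remainder. This holds for $p$. Indeed, two valid configurations that differ only in $A$ differ by a small cycle and have the same labels. The conditional law in $A$ is thus fixed by the adjacent constraints.

Suppose the claim holds before a layer. Enlarge $A$ to contain every gate that meets it, choose a shell, and enlarge the shell in the same way. Moving sites into the shell preserves zero CMI, by the chain rule. The layer and its reverse now act separately on $A$, $B$ and $C$. By data processing in both directions, they preserve $I(A:BC)$ and $I(A:B)$, and hence the CMI. Moving the sites added to $A$ into the shell completes the induction.

\emph{Choosing a circuit.} Let $\delta$ be a small constant multiple of $\epsilon/n$. Estimate the marginal of $u$ on every ball of a large constant radius to $\ell^1$ accuracy $\delta$, using indicator queries. Choose any circuit $\N'=\mathcal E_t\cdots\mathcal E_1$ in the allowed class whose output $u'=\N'p$ matches these estimates to within $\delta$. One exists, namely $\N$. Let $\tilde{\mathcal E}_i$ be its reverse layers, and put
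\begin{equation}
p_i=\mathcal E_i\cdots\mathcal E_1p,\qquad\mathcal D_i=\tilde{\mathcal E}_{i+1}\cdots\tilde{\mathcal E}_t .
\end{equation}
Let $\Lambda$ be a linear map on a bounded region, with $\ell^1$ operator norm at most $2$. We claim that
\begin{equation}\label{eq:transfer}
\Lambda p_i=0\quad\Longrightarrow\quad\|\Lambda\mathcal D_iu\|_1\le4\delta .
\end{equation}
Let $\mathcal C$ consist of the gates of $\mathcal D_i$ in the backward light cone of $\Lambda$. The other gates can be applied after $\Lambda$, so $\|\Lambda\mathcal D_iu\|_1\le\|\Lambda\mathcal Cu\|_1$. In $\mathcal Cu'$, the gates of $\mathcal C$ cancel their forward partners layer by layer. What remains is $p_i$, acted on by forward gates that avoid the support of $\Lambda$. Hence $\Lambda\mathcal Cu'=0$.

Let $A$ be the support of $\Lambda\mathcal C$, and let $B$ be its shell for $u$. We choose the radius of the balls so that $AB$ lies in one of them. Since $u=u_{AB}\,u_{C|B}$,
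\begin{equation}
\|\Lambda\mathcal Cu\|_1=\|\Lambda\mathcal Cu_{AB}\|_1=\|\Lambda\mathcal C(u-u')_{AB}\|_1\le4\delta,
\end{equation}
which proves Eq.~\eqref{eq:transfer}.

\emph{Reduction to the logical bits.} Let $\rho=\mathcal D_0u$. For each gate $e$ of layer $i$, apply Eq.~\eqref{eq:transfer} to $\Lambda=e\tilde e-1$. Telescoping over the $O(n)$ gates gives $\|\N'\rho-u\|_1=O(n\delta)$.

Now take $i=0$. Letting $\Lambda$ multiply by the indicator of a violated constraint shows that $\rho$ gives probability $O(n\delta)$ to invalid configurations. Letting $\Lambda$ be a plaquette flip minus the identity shows that any product of distinct flips changes $\rho$ by $O(n\delta)$. Average $\rho$ over the group of flips, which preserves validity and labels. If $\zeta$ is the law of the labels under $\rho$, we obtain $\|\rho-\sum_s\zeta(s)q_s\|_1=O(n\delta)$, and so
\begin{equation}\label{eq:recon}
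\Big\|u-\sum_s\zeta(s)\,\N'q_s\Big\|_1=O(n\delta).
\end{equation}

\emph{Measuring the logical bits.} Under $p$, the labels have law $2^{-M}(1+\chi)$, where $\chi(s)=(-1)^{\sum_as_a}$. Given the labels, the annuli are independent. Their light cones under $\mathcal D_0\N$ are disjoint, and each meets only one annulus. So $\zeta$ is the image of $2^{-M}(1+\chi)$ under a product of one-bit channels. Each such channel maps the vector $(1,-1)$ to a multiple of itself. Therefore, with $m_a=\E_\zeta(-1)^{s_a}$,
\begin{equation}
\zeta(s)=\prod_a\frac{1+m_a(-1)^{s_a}}2+2^{-M}\Big(\E_\zeta\chi-\prod_am_a\Big)\chi(s).
\end{equation}
This identity is trivial when $M=1$.

The learner knows $\mathcal D_0$. Each of the $M+1$ numbers $m_a$ and $\E_\zeta\chi$ is thus the expectation under $u$ of a known function bounded by one. Querying them with tolerance $\delta$, and clipping the answers to $[-1,1]$, determines $\zeta$ to $\ell^1$ accuracy $O(M\delta)$. Substituting the nearest probability vector into Eq.~\eqref{eq:recon} gives an output with error $O(n\delta)\le\epsilon$.
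\end{proof}

\end{document}
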